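# Gaussian residuals for inverse Gaussian samples: exact and order-free testing procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual tests of fit for the Inverse Gaussian (IG) law, including the efficient test of Koudou and Ley within the Generalized Inverse Gaussian (GIG) family, have finite-sample null distributions that depend on an unknown shape parameter. Normal theory avoids this difficulty by working with residuals. We show that IG samples also have residuals, and that they are exactly Gaussian. An explicit, parameter-free differential equation turns an IG sample of any size into its mean and an independent vector distributed as the residuals of a normal sample. The transformation is invertible, analytic, symmetric in the observations and rank-preserving. Every location-scale invariant test of normality thereby becomes an exact test of the IG model, with unchanged critical values. A stability bound that does not depend on the sample size yields consistency against general alternatives, as well as local powers within the GIG family. For the ordinary skewness test, the efficiency relative to the Koudou–Ley test is $1-9/(80ab)+O((ab)^{-5/4})$ as the product $ab$ of the IG parameters grows.

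*Keywords:* Exact tests, GIG distributions, IG distributions, Pitman efficiency, Residuals

*AMS subject classifications:* Primary 62F03; Secondary 62E15, 62F05

## 1. Introduction.

For $p\in\mathbb R$ and $a,b>0$, the law ${\rm GIG}(p,a,b)$ has a density on $(0,\infty)$ proportional to
$$x^{p-1}e^{-(ax+b/x)/2}.$$
The index $p=-1/2$ gives the inverse Gaussian law ${\rm IG}(a,b)$, and $p=1/2$ gives its reciprocal (RIG). Tweedie (1957) found that, for an IG sample $X_1,\dots,X_n$, the statistic
$$V=\sum_{i=1}^n\Big(\frac1{X_i}-\frac1{\bar X}\Big)$$
is independent of $\bar X$, with $bV\sim\chi^2_{n-1}$. Thus $V$ behaves like a Gaussian residual sum of squares. This is the first of many parallels between the two models (see Mudholkar and Natarajan 2002).

Koudou and Ley (2014) recall these parallels when they build their efficient test of the IG model inside the GIG family. In that testing problem, however, the analogy seems to stop. Normality can be tested exactly because standardized residuals are uniform on a sphere. The Koudou–Ley statistic has a null law that depends on $ab$, and it is calibrated asymptotically. At $n=30$ and nominal level $5\%$, they report sizes of about $3.6\%$ for their test and below $2\%$ for the likelihood ratio test. This suggests a question. *Is $V$ the sum of squares of actual Gaussian residuals, one for each observation, and how much of the efficient test do these residuals retain?*

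Earlier work gives partial substitutes. Letac *et al.* (1985) split $bV$ into independent chi-square terms, which have no signs and depend on how the data are grouped. Nguyen and Dinh (2003), as corrected by Gracia-Medrano and O'Reilly (2005), obtain exact tests from sequential transformations in the spirit of O'Reilly and Quesenberry (1973). The output of such transformations changes when the observations are renumbered. Quantile residuals (Dunn and Smyth 1996) and the transformation of Villaseñor *et al.* (2019) are only approximately Gaussian. Other tests use the parametric bootstrap (Henze and Klar 2002, Allison *et al.* 2022), or a conditional simulation for each data set (Cheng 1984, Lindqvist *et al.* 2022).

We answer the question with an explicit construction, which to our knowledge is the first to be exact, non-randomized and symmetric. Transporting measures along a flow is an idea of Moser (1965), and local volume-preserving normal forms are provided by the isochoric Morse lemma of Colin de Verdière and Vey (1979). Abstract existence is therefore not the issue. What is new is that one elementary vector field does the job for every $n$, globally, and with bounds that are free of $n$.

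Section 2 defines the residuals and gives their main properties. Section 3 derives exact tests and studies their power. Section 4 specializes to the skewness test, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. The transfer flow and the residuals of ${\rm IG}(a,b)$ samples.

For $v\in\mathbb R^n$, write $\langle v\rangle=n^{-1}\sum_i v_i$ and $\|v\|^2=\langle v^2\rangle$. Functions act coordinatewise. Put
$$\mathcal X_n=\{x\in(0,\infty)^n:\langle x\rangle=1\},\qquad \mathcal Z_n=\{z\in\mathbb R^n:\langle z\rangle=0\}.$$
For $x\in\mathcal X_n$, the deviance residuals and their norm are
$$u(x)=\sqrt x-1/\sqrt x,\qquad \rho(x)=\|u(x)\|=\sqrt{\langle 1/x\rangle-1}.$$
Let $\varphi_t$ be the flow on $\mathcal X_n$ of the equation
$$\dot x_i=\frac2n\sum_{j=1}^n x_ix_j\,\frac{x_j-x_i}{x_i+x_j},\qquad i=1,\dots,n.\tag{1}$$
In each pair of coordinates, the larger one transfers mass to the smaller one, so the sample contracts to its mean. The residuals record how it arrives there. Throughout, $N=(N_1,\dots,N_n)$ denotes a vector of independent standard normal variables.

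**Theorem 2.1.** *Let $n\ge2$.*

*(i) For every $x\in\mathcal X_n$, the limit*
$$\Psi(x)=\lim_{t\to\infty}e^t\big(\varphi_t(x)-1\big)$$
*exists. The map $\Psi$ is a real-analytic diffeomorphism from $\mathcal X_n$ onto $\mathcal Z_n$ and commutes with permutations of the coordinates. It satisfies $\Psi\circ\varphi_t=e^{-t}\Psi$ and $\|\Psi(x)\|=\rho(x)$. Moreover, $\Psi(x)_i<\Psi(x)_j$ if and only if $x_i<x_j$.*

*(ii) If $X_1,\dots,X_n$ are i.i.d. ${\rm IG}(a,b)$, then*
$$Z=\bar X^{-1/2}\,\Psi(X/\bar X)$$
*is independent of $\bar X$, has the law of $b^{-1/2}(N-\langle N\rangle)$, and satisfies $\sum_iZ_i^2=V$.*

No information is lost, since $(\bar X,Z)$ determines the sample. For $n=2$, one finds
$$Z_1=-Z_2=\frac{X_1-X_2}{\sqrt{2X_1X_2(X_1+X_2)}}.$$

The theorem rests on the two identities in Part (i) of the next proposition. Part (ii) shows that the first identity already forces the form of (1). Let $\mu$ be the measure $\prod_ix_i^{-3/2}\,dx$ on $\mathcal X_n$.

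**Proposition 2.1.** *(i) The flow $\varphi_t$ is defined for all real $t$. For $x\in\mathcal X_n$ and Borel sets $S\subset\mathcal X_n$,*
$$\rho(\varphi_t(x))=e^{-t}\rho(x),\qquad \mu(\varphi_t(S))=e^{-(n-1)t}\mu(S).$$

*(ii) Let $k$ be continuous and antisymmetric on $(0,\infty)^2$. If, for every $n$, the field $\dot x_i=\frac2n\sum_jk(x_i,x_j)$ gives $d\rho^2/dt=-2\rho^2$ on $\mathcal X_n$, then it is the field (1).*

We next compare $\Psi(x)$ with the deviance residuals. For $y,y'>0$, with $u=u(y)$ and $u'=u(y')$, define
$$g(y)=\frac{2y^{3/2}}{1+y},\qquad K(u,u')=g(y)\,\frac{(y'-1)^2}{y+y'}.$$
For $u\in\mathbb R^n$, put $R(u)_i=n^{-1}\sum_jK(u_i,u_j)\ge0$.

**Proposition 2.2.** *Let $u(t)=u(\varphi_t(x))$. Then $\dot u=-u+R(u)$, and*
$$\Psi(x)=u(x)+\int_0^\infty e^tR(u(t))\,dt,\qquad \|\Psi(x)-e^tu(t)\|\le2\rho(x)^2e^{-t}.\tag{2}$$
*If $\rho(x),\rho(\tilde x)\le r$ and $C_r=\exp(6r+6r^2)$, then, whatever the value of $n$,*
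$$C_r^{-1}\|u(x)-u(\tilde x)\|\le\|\Psi(x)-\Psi(\tilde x)\|\le C_r\|u(x)-u(\tilde x)\|.\tag{3}$$

The exact residuals are thus the deviance residuals plus a nonnegative correction, which makes their sum zero without changing their sum of squares. In practice, one integrates (1) at a cost of $O(n^2)$ operations per step, and (2) says when to stop. No parameter is estimated and no special function is evaluated.

## 3. Construction of exact testing procedures.

Let $n\ge3$. Put $\hat\rho=\rho(X/\bar X)$ and define the *standardized residuals*
$$\varepsilon=Z/\|Z\|=\Psi(X/\bar X)/\hat\rho .$$
Under the IG model, Theorem 2.1 shows that $\varepsilon$ is uniform on $\{z\in\mathcal Z_n:\|z\|=1\}$ and independent of the sufficient statistic $(\bar X,\hat\rho)$. On an enlarged probability space, we may therefore write
$$\varepsilon=\frac{N-\langle N\rangle}{\|N-\langle N\rangle\|},\qquad N\text{ independent of }(\bar X,\hat\rho).\tag{4}$$

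Consequently, every location-scale invariant test of normality, applied to $Z$, is an exact test of the IG model with its usual critical values. This covers the Shapiro–Wilk and Anderson–Darling tests, as well as outlier tests. Applying the same tests to the sample $1/X$ handles the RIG model.

The construction also extends to independent IG samples with a common $b$ and arbitrary values of $a$. Their stacked residuals have exactly the law of the residuals in a Gaussian one-way layout. Many small samples can thus be pooled in one exact test.

It remains to determine what these tests detect.

**Step 1: fixed alternatives**

**Theorem 3.1.** *Let $X_1,X_2,\dots$ be i.i.d., positive and non-degenerate, with ${\rm E}[X_1+1/X_1]<\infty$. The empirical law of $\varepsilon_1,\dots,\varepsilon_n$ converges almost surely, in $L^2$-Wasserstein distance, to a non-random law. This limit is $\mathcal N(0,1)$ if and only if $X_1$ is inverse Gaussian.*

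*In particular, the exact tests based on the Kolmogorov or the $L^2$-Wasserstein distance between this empirical law and $\mathcal N(0,1)$ are consistent against all such alternatives.*

**Step 2: local alternatives within the GIG family**

Define $\Lambda(z)=\langle\log\Psi^{-1}(z)\rangle$. Under ${\rm GIG}(p,a,b)$, the conditional density of $\varepsilon$ given $(\bar X,\hat\rho)$, relative to the uniform law, is proportional to
$$\exp\{n(p+\tfrac12)\Lambda(\hat\rho\varepsilon)\}.\tag{5}$$
The one-sided uniformly most powerful unbiased (UMPU) tests of $p=-1/2$ are the conditional tests based on $\Lambda(\hat\rho\varepsilon)$ (Lehmann and Romano 2005, Theorem 4.4.1).

Let $\lambda(\rho)$ be the expected logarithm of the IG law with mean one and $ab=\rho^{-4}$. The statistic of Koudou and Ley (2014, Section 4) then reads
$$Q_n=\sqrt n\,\{\Lambda(\hat\rho\varepsilon)-\lambda(\hat\rho)\}\big/\sqrt{\hat\Gamma}.$$
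Here $\hat\Gamma$ estimates the efficient information $\Gamma$ for $p$, which depends only on $ab$.

Let $\gamma$ be the standard Gaussian measure, and let $h$ satisfy $\int h\,d\gamma=0$ and $\int h^2d\gamma=1$. We say that a statistic $T_n(\varepsilon)$ has *influence function* $h$ if, under (4),
$$T_n(\varepsilon)=n^{-1/2}\sum_ih(N_i)+o_{\rm P}(1).$$
This is a purely normal-theory property.

**Theorem 3.2.** *Fix $a,b>0$ and put $\rho_0=(ab)^{-1/4}$. There is a unit vector $J\in L^2(\gamma)$, depending only on $ab$ and orthogonal to the polynomials of degree at most two, with the following properties.*

*(i) Under ${\rm IG}(a,b)$ and (4), $Q_n=n^{-1/2}\sum_iJ(N_i)+o_{\rm P}(1)$.*

*(ii) If $T_n(\varepsilon)$ has influence function $h$, then under ${\rm GIG}(-\frac12+\tau n^{-1/2},a,b)$ it is asymptotically normal with mean $\tau\sqrt\Gamma\int hJ\,d\gamma$ and variance one. Its Pitman efficiency relative to $Q_n$ is thus $(\int hJ\,d\gamma)^2$.*

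*(iii) The statistic $\sqrt{n/\Gamma}\,\{\Lambda(\rho_0\varepsilon)-{\rm E}\Lambda(\rho_0\varepsilon)\}$, with the expectation taken under (4), has influence function $J$.*

The proof obtains $J$ from a linear differential equation. By Part (iii), for any prescribed value of $ab$, there is a statistic that is fully efficient at that value and whose null law is the same under all IG distributions.

## 4. The skewness test for (R)IG distributions within the GIG model.

The simplest procedure is based on the sample skewness $\langle\varepsilon^3\rangle$, whose null law is tabulated. For three observations, it has a closed form and is exactly optimal.

**Proposition 4.1.** *Let $n=3$, $A=(\sum_iX_i)(\sum_i1/X_i)$ and $B=(\sum_iX_i)^3/\prod_iX_i$. Then*
$$\sqrt2\,\langle\varepsilon^3\rangle=\frac{8B-A^2-18A+27}{\sqrt{(A-1)(A-9)^3}}.\tag{6}$$
*The one-sided skewness tests are the UMPU tests. The exact p-value against $p<-1/2$ is $\pi^{-1}\arccos(\sqrt2\langle\varepsilon^3\rangle)$.*

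For large samples, $\sqrt{n/6}\,\langle\varepsilon^3\rangle$ has influence function $H_3/\sqrt6$, where $H_k$ is the monic Hermite polynomial of degree $k$. Its loss of efficiency vanishes to second order in the squared coefficient of variation $(ab)^{-1/2}$.

**Theorem 4.1.** *As $ab\to\infty$, the integral $\int H_3J\,d\gamma$ is eventually negative, and the Pitman efficiency of the skewness test relative to $Q_n$ is*
$$1-\frac{9}{80\,ab}+O\big((ab)^{-5/4}\big).$$

The leading term of the loss is about $2\%$ at $ab=5$, the smallest product in the level study of Koudou and Ley. We have no explicit constant for the remainder, so this figure is only indicative.

## 5. Future research.

We do not know whether $\Psi$ has a closed form for $n\ge4$, nor how the efficiency of the skewness test behaves for small $ab$. No simulation is reported here, and a finite-sample power comparison with the bootstrap tests would be useful. Finally, the proof of Proposition 2.1 uses the fact that the observations are identically distributed. Residuals for weighted samples or for IG regression will need a further idea.

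## Appendix.

We identify $v\in\mathbb R^n$ with the function on $(0,1)$ that equals $v_i$ on $((i-1)/n,i/n)$. Then $\|\cdot\|$ is the norm of $L^2=L^2(0,1)$. We write $\Phi$ for the standard normal distribution function.

**Proof of Proposition 2.1.** (i) The field (1) preserves $\sum_ix_i$ and satisfies $|\dot x_i/x_i|\le2$ on $\mathcal X_n$. Hence it is complete.

Write $k_0(y,y')=yy'(y'-y)/(y+y')$. Then
$$\frac{d\rho^2}{dt}=-\frac2{n^2}\sum_{i<j}k_0(x_i,x_j)\big(x_i^{-2}-x_j^{-2}\big)=-\frac2{n^2}\sum_{i<j}\frac{(x_i-x_j)^2}{x_ix_j}=-2\rho^2.$$

The field equals $\frac2n\sum_{i<j}k_0(x_i,x_j)(\partial_i-\partial_j)$, and each $\partial_i-\partial_j$ is tangent to $\mathcal X_n$. Since $\partial_i-\partial_j$ annihilates $x_i+x_j$,
$$(x_ix_j)^{3/2}(\partial_i-\partial_j)\frac{k_0(x_i,x_j)}{(x_ix_j)^{3/2}}=-\frac{\frac12(x_j-x_i)^2+2x_ix_j}{x_i+x_j}=-\frac{x_i+x_j}2.$$
The divergence with respect to $\mu$ is therefore $-n^{-1}\sum_{i<j}(x_i+x_j)=-(n-1)$. Liouville's formula gives the second identity.

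(ii) The function $\kappa(y,y')=(k-k_0)(y,y')(y^{-2}-y'^{-2})$ is symmetric and vanishes on the diagonal. By assumption, $\sum_{i,j}\kappa(x_i,x_j)=0$ on every $\mathcal X_n$. By continuity, $\iint\kappa\,dP\,dP=0$ for every finitely supported law $P$ with mean one.

Two-point laws give $\kappa(y,y')=0$ when $y<1<y'$. Three-point laws then give the same conclusion when $y$ and $y'$ lie on the same side of $1$. Hence $k=k_0$ by continuity. $\square$

**Proof of Theorem 2.1.** (i) The field (1) is analytic and vanishes at $\mathbf 1=(1,\dots,1)$, where its linear part is minus the identity. We use Poincaré's theorem (Arnold 1988, Chapter 5). It states that an analytic field is analytically linearizable near a zero if its eigenvalues are non-resonant and their convex hull avoids $0$. Both conditions hold here.

There is thus a local analytic diffeomorphism $\psi$, with $\psi(x)=x-1+O(\|x-1\|^2)$, such that $\psi\circ\varphi_t=e^{-t}\psi$ near $\mathbf 1$ for $t\ge0$. By Proposition 2.1, every trajectory tends to $\mathbf 1$. Hence $e^t\psi(\varphi_t(x))$ is constant for large $t$, and this constant is the limit $\Psi(x)$.

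It follows that $\Psi$ is an injective local analytic diffeomorphism with $\Psi\circ\varphi_t=e^{-t}\Psi$. It is onto, because $z=\Psi(\varphi_{-t}(\psi^{-1}(e^{-t}z)))$ for large $t$. Since $du/dx=1$ at $x=1$, we also have $\Psi(x)=\lim e^tu(\varphi_t(x))$. This gives $\|\Psi(x)\|=\rho(x)$.

The flow commutes with permutations, and so does $\Psi$. The sets $\{x_i=x_j\}$ are invariant, so $x_i<x_j$ implies $\Psi(x)_i\le\Psi(x)_j$. Equality would give $x$ and its transposition the same image, contradicting injectivity.

(ii) Let $f$ be the Lebesgue density on $\mathcal Z_n$ of the image of $\mu$ under $\Psi$. It is continuous. Proposition 2.1 and the relation $\Psi\circ\varphi_t=e^{-t}\Psi$ give $f(e^{-t}z)=f(z)$ for all $t$. Hence $f$ is constant.

In the coordinates $y=\bar X$ and $x=X/\bar X$, the law of the sample is proportional to
$$y^{-n/2-1}e^{-n(ay+b/y)/2}\,e^{-nb\rho(x)^2/(2y)}\,dy\,\mu(dx).$$
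The substitution $z=\Psi(x)/\sqrt y$ turns this into a constant multiple of
$$y^{-3/2}e^{-n(ay+b/y)/2}\,dy\cdot e^{-b\sum_iz_i^2/2}\,dz$$
on $(0,\infty)\times\mathcal Z_n$. This gives the independence and the law of $Z$. Finally, $\sum_iZ_i^2=n\hat\rho^2/\bar X=V$. $\square$

**Proof of Proposition 2.2.** We have $dy/du=g(y)$ and
$$\frac{y'(y'-y)}{y+y'}=\frac{1-y}{1+y}+\Big(1-\frac{2y^2}{(1+y)^2}\Big)(y'-1)+\frac{2y^2}{(1+y)^2}\,\frac{(y'-1)^2}{y+y'}.$$
Take $y=x_i$ and average over $y'=x_j$. The middle term disappears, and (1) becomes
$$\dot x_i=-g(x_i)u_i+g(x_i)R(u)_i.$$
This is the stated equation for $u$.

Since $g(y)\le2\sqrt y$, $(y'-1)^2/(y+y')\le u'^2$ and $\sqrt y\le1+|u|$,
$$0\le R(u)_i\le2\sqrt{x_i}\,\|u\|^2\le2(1+|u_i|)\|u\|^2.\tag{7}$$
On $\mathcal X_n$ we have $\|\sqrt x\|=1$. Integrating $\frac d{dt}(e^tu)=e^tR(u)$ now gives (2).

We next show that
$$|\partial_1K(u,u')|\le6u'^2,\qquad|\partial_2K(u,u')|\le6(1+|u|)\,|u'|.\tag{8}$$
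For the first bound, note that
$$y\,\partial_y\log K=\frac32-\frac y{1+y}-\frac y{y+y'}$$
has modulus at most $3/2$. Thus $|\partial_1K|\le\frac32\,\frac{g(y)^2}y\,u'^2\le6u'^2$. For the second bound, direct differentiation gives
$$\partial_2K=4\sqrt y\,u'\left[\frac y{1+y}\,\frac{y'^2}{(y+y')^2}+\frac{2yy'}{(1+y)(1+y')}\,\frac{yy'}{(y+y')^2}\right],$$
and the bracket is at most $3/2$.

The derivative of $R$ at $u\in\mathbb R^n$ is the operator
$$(L(u)\delta)(s)=\int_0^1\big[\partial_1K(u(s),u(s'))\,\delta(s)+\partial_2K(u(s),u(s'))\,\delta(s')\big]\,ds'.$$
This formula makes sense for all $u,\delta\in L^2$, and (8) gives
$$\|L(u)\|\le6\|u\|+12\|u\|^2.\tag{9}$$

Put $v(t)=e^t(u(t)-\tilde u(t))$. The segment from $u(t)$ to $\tilde u(t)$ lies in the ball of radius $re^{-t}$. Therefore
$$\|\dot v\|\le(6re^{-t}+12r^2e^{-2t})\|v\|.$$
The coefficient integrates to $6r+6r^2$. Gronwall's lemma, applied in both time directions, yields (3). $\square$

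**Proof of Theorem 3.1.** Repeating every coordinate the same number of times commutes with the flow. Hence (3) also compares vectors of different lengths, viewed as elements of $L^2$.

Sort the sample. The vector $u(X/\bar X)$ then converges almost surely in $L^2$ to the quantile function $u^*$ of $u(X_1/{\rm E}X_1)$. Indeed, its empirical law converges weakly and its second moment converges.

By (3), $\Psi(X/\bar X)$ is a Cauchy sequence in $L^2$. Its limit $z^*$ is nondecreasing, and $\|z^*\|=\|u^*\|>0$. The upper bound in (3) shows that $z^*$ depends only on $u^*$. The lower bound shows that $u^*\mapsto z^*$ is injective.

For ${\rm IG}(a,b)$ we have $\|u^*\|=(ab)^{-1/4}$, and Theorem 2.1 gives $z^*=\|u^*\|\Phi^{-1}$. Conversely, suppose that $z^*=\rho\,\Phi^{-1}$ for some $\rho>0$. By injectivity, $u^*$ is the function associated with the IG laws having $ab=\rho^{-4}$. So $X_1$ is inverse Gaussian.

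Both distances tend to zero in probability under the null, so their critical values tend to zero. Under an alternative, both stay bounded away from zero. $\square$

**Proof of Theorem 3.2.** We use the Gaussian Poincaré inequality
$${\rm Var}\,F(N)\le{\rm E}\sum_i(\partial_iF(N))^2,$$
valid in the Gaussian Sobolev space (Boucheron *et al.* 2013, Theorem 3.20).

*The gradient of $\Lambda$.* For $z\in\mathcal Z_n$, put $u(t)=u(\Psi^{-1}(e^{-t}z))$. Let $\delta(t)$ be the derivative of $e^tu(t)$ with respect to $z$ in a direction $\zeta\in\mathcal Z_n$. Then $\dot\delta=L(u(t))\delta$ and $\delta(\infty)=\zeta$.

We have $\log x=\ell(u)$ with $\ell(u)=2\,{\rm arsinh}(u/2)$, and $|\ell'|\le1$. Let $\eta$ solve the adjoint equation
$$\dot\eta=-L(u(t))^*\eta,\qquad\eta(0)=\ell'(u(0)).\tag{10}$$
Then $\langle\eta\delta\rangle$ is constant in $t$, so that $D\Lambda(z)\zeta=\langle\eta(\infty)\zeta\rangle$. By (9), $\|\eta(\infty)\|\le C_{\|z\|}$.

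*Continuity of the gradient.* Suppose that vectors $z^{(n)}\in\mathcal Z_n$ converge in $L^2$. By (3), $u^{(n)}(t)$ converges in $L^2$ to some $u(t)$ for each $t$.

The operator $L(u^{(n)}(t))$ is the sum of a multiplication operator and an integral operator. By (8) and Vitali's theorem, the multipliers are uniformly bounded and converge in $L^1$, while the kernels converge in $L^2((0,1)^2)$. Hence $L(u^{(n)}(t))^*\to L(u(t))^*$ strongly.

Let $\eta$ solve (10) for the limit path. Gronwall's lemma bounds $\|\eta^{(n)}(\infty)-\eta(\infty)\|$ by a constant times
$$\|\eta^{(n)}(0)-\eta(0)\|+\int_0^\infty\big\|\{L(u^{(n)}(t))-L(u(t))\}^*\eta(t)\big\|\,dt.$$
This tends to zero by (9) and dominated convergence.

*Linearization.* Let $\rho_n\to\rho_0$ be non-random. Put $F_n(N)=\sqrt n\,\Lambda(\rho_n\varepsilon)$ and $s=\|N-\langle N\rangle\|$. Let $\Pi$ be the orthogonal projection onto the complement of $\mathbf 1$ and $\varepsilon$. Then
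$$\partial_iF_n=n^{-1/2}w_i,\qquad w=\frac{\rho_n}s\,\Pi\,\eta^{(n)}(\infty).$$
Order all coordinates according to $N$. Then $\varepsilon\to\Phi^{-1}$ in $L^2$ and $s\to1$, in probability. By the previous paragraph, $w$ converges in probability in $L^2$ to a non-random limit that depends only on $\rho_0$. Write this limit as $j\circ\Phi^{-1}$. Then $j\in L^2(\gamma)$, and $j$ is orthogonal to the affine functions.

Let $G$ be the antiderivative of $j$ with $\gamma$-mean zero. It belongs to $L^2(\gamma)$, and Gaussian integration by parts shows that it is orthogonal to the polynomials of degree at most two.

Approximating $j$ in $L^2(\gamma)$ by Lipschitz functions shows that $j(N)$, in the same ordering, also tends to $j\circ\Phi^{-1}$ in probability. Thus $\|w-j(N)\|^2\to0$ in probability. This sequence is uniformly integrable for large $n$. Indeed, $\|w\|\le C/s$, ${\rm E}s^{-4}$ is bounded, and $\|j(N)\|^2$ is an average of i.i.d. integrable variables. The Poincaré inequality gives
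$$F_n-{\rm E}F_n-n^{-1/2}\sum_iG(N_i)\to0\quad\text{in quadratic mean.}\tag{11}$$

*Identification.* Let $\Delta_n$ be the efficient central sequence for $p$, that is, the normalized sum of the residuals of $\log X_i$ after population regression on $(1,X_i,1/X_i)$. The delta method gives $\sqrt\Gamma\,Q_n=\Delta_n+o_{\rm P}(1)$ (see also Koudou and Ley 2014, Proposition 3.2).

Put $c_n(\rho)=\sqrt n\{{\rm E}\Lambda(\rho\varepsilon)-\lambda(\rho)\}$. Since $\hat\rho$ is consistent and independent of $N$, (11) yields
$$\Delta_n=n^{-1/2}\sum_iG(N_i)+c_n(\hat\rho)+o_{\rm P}(1).$$
The functions $y\mapsto c_n(\rho_0+y/\sqrt n)$ are equi-Lipschitz on compact sets, by the gradient bound and the smoothness of $\lambda$. They are bounded at $0$, because $c_n(\hat\rho)$ and $W_n=\sqrt n(\hat\rho-\rho_0)$ are tight.

Let $c$ be any locally uniform subsequential limit of these functions. Along that subsequence, $(\Delta_n,W_n)$ converges in law to $(S+c(W),W)$, where $S\sim\mathcal N(0,\int G^2d\gamma)$ is independent of $W$. On the other hand, $\Delta_n$ is uncorrelated with $\bar X$ and $\langle1/X\rangle$. So the limit is a pair of independent centered normal variables, the first with variance $\Gamma$.

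Conditioning on $W$ gives $c(W)=0$, and then $\int G^2d\gamma=\Gamma$. Parts (i) and (iii) follow with $J=G/\sqrt\Gamma$.

For Part (ii), the log-likelihood ratio equals $\tau(\Delta_n+U_n)$ plus a constant and an $o_{\rm P}(1)$ term (Koudou and Ley 2014, Theorem 2.1). Here $U_n$ is an affine function of $(\bar X,\langle1/X\rangle)$, so it is asymptotically normal and independent of $N$. The asymptotic covariance between the log-likelihood ratio and $T_n$ is therefore $\tau\sqrt\Gamma\int hJ\,d\gamma$. Le Cam's third lemma concludes the proof. $\square$

**Proof of Proposition 4.1.** For $x\in\mathcal X_3$, the elementary symmetric functions are $\sigma_1=3$, $\sigma_2=9A/B$ and $\sigma_3=27/B$. Denote the right-hand side of (6) by $\xi$. The cubic with roots $x_i$ has discriminant $729\,d/B^3$, where
$$d=(A^2+18A-27)B-4A^3-4B^2=\tfrac1{16}(A-1)(A-9)^3(1-\xi^2).$$
The set of $x$ with $x_1<x_2<x_3$ corresponds to $A>9$, $|\xi|<1$. On this set,
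$$\mu\propto\sigma_3^{-3/2}(d/B^3)^{-1/2}\,d\sigma_2\,d\sigma_3\propto d^{-1/2}\,dA\,dB.$$
Under the null and given $A=9(1+\hat\rho^2)$, the variable $\xi$ thus has the arcsine law on $(-1,1)$.

On the arc $\varepsilon_1\le\varepsilon_2\le\varepsilon_3$, we have $\sqrt2\langle\varepsilon^3\rangle=\cos3\theta$, with $\theta$ uniform on $[0,\pi/3]$. This is the same law. For fixed $A$, both functions are continuous and injective on the arc, since $(A,B)$ determines the ordered $x$. Hence they agree up to a sign.

By continuity, the sign does not depend on $A$. The sample $(1,1,4)$ gives the value $1$ on both sides, which proves (6). Finally, $\Lambda(\hat\rho\varepsilon)=\frac13\log(27/B)$ decreases in $B$, so the remaining claims follow from (5). $\square$

**Proof of Theorem 4.1.** Write $\rho=\rho_0\le1$ and $z=\rho\varepsilon$. Let $u(t)=u(\Psi^{-1}(e^{-t}z))$ and $m_k=\langle u^k\rangle$. Constants $C$ do not depend on $n$, $\rho$ or $t$.

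Call *negligible* any function $n^{-3}\sum_{i,j,k}\omega(u_i,u_j,u_k)$, where $\omega$ is a fixed smooth function that vanishes to order six at the origin and whose gradient has polynomial growth. Then $|\nabla\omega(v)|\le C(|v|^5+|v|^D)$ for some $D\ge5$. Below, $r_0$, $r_3$ and $r_5$ are negligible. The growth conditions follow from (8).

*Expansion of $\Lambda$.* Taylor's formula at the origin gives
$$K(u,u')=\tfrac12u'^2+\tfrac14u'^3+\tfrac14uu'^2+O(|u|^4+|u'|^4).$$
Along the flow, $\dot m_2=-2m_2$ and $\dot m_5=-5m_5+r_5$. Up to a negligible term,
$$\dot m_3=-3m_3+\tfrac32m_2^2+\tfrac32m_2m_3.$$
Hence $M=(1+\frac34m_2)m_3+\frac32m_2^2$ satisfies $\dot M=-3M+r_3$. Integration gives
$$\langle z^3\rangle=M(0)+\int_0^\infty e^{3t}r_3(u(t))\,dt,\qquad\langle z^5\rangle=m_5(0)+\int_0^\infty e^{5t}r_5(u(t))\,dt.$$

Moreover, $\log x=\frac12(x-1/x)-u^3/6+u^5/80+O(u^7)$ near $u=0$. Therefore
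$$\Lambda(z)=-\frac{\rho^2}2-\frac{m_3(0)}6+\frac{m_5(0)}{80}+r_0(u(0)).$$
Combining these formulas, we obtain, for a function $f_0$ of $\rho$ alone,
$$\Lambda(\rho\varepsilon)=f_0(\rho)-\frac{\rho^3\langle\varepsilon^3\rangle}{6(1+3\rho^2/4)}+\frac{\rho^5\langle\varepsilon^5\rangle}{80}+\mathcal E(\varepsilon).\tag{12}$$
Here $\mathcal E$ is a linear combination, with bounded coefficients, of $r_0(u(0))$ and the two integrals above.

*The remainder.* By (7), $v_i=e^tu_i(t)$ satisfies
$$|\dot v_i|\le2\rho^2e^{-t}+2\rho^2e^{-2t}|v_i|,\qquad v_i(\infty)=\rho\varepsilon_i.$$
Gronwall's lemma gives $|u_i(t)|\le C\rho e^{-t}(1+|\varepsilon_i|)$. The gradient of a negligible function at $u(t)$ therefore has norm at most $C\rho^5e^{-5t}\|1+|\varepsilon|^D\|$.

By (3), the map $\varepsilon\mapsto u(t)$ has Lipschitz constant at most $C\rho e^{-t}$. So the gradient of $\mathcal E$ has norm at most $C\rho^6\|1+|\varepsilon|^D\|$. The variable $s=\|N-\langle N\rangle\|$ is independent of $\varepsilon$, and the moments of $\varepsilon_1$ are bounded in $n$. The Poincaré inequality thus yields, for large $n$,
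$${\rm Var}(\sqrt n\,\mathcal E)\le C\rho^{12}.$$

*Conclusion.* The centered statistics $\sqrt n\langle\varepsilon^3\rangle$ and $\sqrt n\langle\varepsilon^5\rangle$ equal, up to $o_{\rm P}(1)$, the normalized sums of $H_3(N_i)$ and of $(H_5+10H_3)(N_i)$. Compare (11) with (12) and apply Fatou's lemma to the variance of $\sqrt n\,\mathcal E$. This gives, in $L^2(\gamma)$,
$$G=-\frac{\rho^3}6\big(1+O(\rho^2)\big)H_3+\frac{\rho^5}{80}H_5+O(\rho^6).$$
In particular, $\int H_3J\,d\gamma<0$ for small $\rho$. Since $\int H_3^2\,d\gamma=6$ and $\int H_5^2\,d\gamma=120$,
$$1-\frac16\Big(\int H_3J\,d\gamma\Big)^2=\frac{120\,\rho^{10}/6400}{\rho^6/6}\,\big(1+O(\rho)\big)=\frac9{80}\rho^4+O(\rho^5).$$
As $\rho^4=1/(ab)$, the result follows from Theorem 3.2(ii). $\square$

## References

Allison, J. S., Betsch, S., Ebner, B. and Visagie, J. (2022). On testing the adequacy of the inverse Gaussian distribution. *Mathematics* **10**, 350.

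Arnold, V. I. (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations*. 2nd ed. Springer, New York.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cheng, R. C. H. (1984). Generation of inverse Gaussian variates with given sample mean and dispersion. *Appl. Statist.* **33**, 309–316.

Colin de Verdière, Y. and Vey, J. (1979). Le lemme de Morse isochore. *Topology* **18**, 283–293.

Dunn, P. K. and Smyth, G. K. (1996). Randomized quantile residuals. *J. Comput. Graph. Statist.* **5**, 236–244.

Gracia-Medrano, L. and O'Reilly, F. (2005). Transformations for testing the fit of the inverse-Gaussian distribution. *Comm. Statist. Theory Methods* **33**, 919–924.

Henze, N. and Klar, B. (2002). Goodness-of-fit tests for the inverse Gaussian distribution based on the empirical Laplace transform. *Ann. Inst. Statist. Math.* **54**, 425–444.

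Koudou, A. E. and Ley, C. (2014). Efficiency combined with simplicity: new testing procedures for Generalized Inverse Gaussian models. *TEST* **23**, 708–724. (Numbering as in arXiv:1306.2776.)

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*. 3rd ed. Springer, New York.

Letac, G., Seshadri, V. and Whitmore, G. A. (1985). An exact chi-squared decomposition theorem for inverse Gaussian variates. *J. Roy. Statist. Soc. Ser. B* **47**, 476–481.

Lindqvist, B. H., Erlemann, R. and Taraldsen, G. (2022). Conditional Monte Carlo revisited. *Scand. J. Statist.* **49**, 943–968.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120**, 286–294.

Mudholkar, G. S. and Natarajan, R. (2002). The inverse Gaussian models: analogues of symmetry, skewness and kurtosis. *Ann. Inst. Statist. Math.* **54**, 138–154.

Nguyen, T. T. and Dinh, K. T. (2003). Exact EDF goodness-of-fit tests for inverse Gaussian distributions. *Comm. Statist. Simulation Comput.* **32**, 505–516.

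O'Reilly, F. and Quesenberry, C. P. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. *Ann. Statist.* **1**, 74–83.

Tweedie, M. C. K. (1957). Statistical properties of inverse Gaussian distributions. I. *Ann. Math. Statist.* **28**, 362–377.

Villaseñor, J. A., González-Estrada, E. and Ochoa, A. (2019). On testing the inverse Gaussian distribution hypothesis. *Sankhyā B* **81**, 60–74.
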